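\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}

\title[Global Smoothness Preservation from Approximate Data]{Exact Preservation of Global Smoothness from Approximate Data: A Sharp Logarithmic Law for Min-Plus Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a nonlinear operator of min-plus convolution type for bounded functions on a convex set. From a number $\varepsilon$ and any uniform $\varepsilon$-approximation of $f$, it produces a function whose modulus of continuity is nowhere larger than that of $f$. For $0\le f\le 1$ and small $\varepsilon$ its error is at most $\varepsilon(\log_2(1/\varepsilon)+3)$, and no method with this property improves the leading term, even on an interval. Combining it with iterates of the half hyperbolic tangent kernel, we show that the optimal order of such recovery on the unit ball of $C^r(\mathbb{R}^d)$, from samples on the grid of step $1/n$, is $n^{-r}\log n$ for all $r,d\ge1$. If the modulus must instead be preserved for all bounded Lipschitz functions, every method based on these samples is saturated at order $1/n$.
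\end{abstract}

\section{Introduction and Motivation}

Two things are asked of a neural network operator. It should converge fast when the target $f$ is smooth, and it should not oscillate more than $f$ does. The second requirement is called global smoothness preservation \cite{ACG}, \cite{AG}. In its exact form, an approximant $T$ must satisfy
\begin{equation}\label{gsp}
\omega(T,\theta)\le\omega(f,\theta)\quad\text{for every }\theta>0,
\end{equation}
where $\omega$ is the modulus of continuity. Following Anastassiou \cite{A}, Arif and Yurdakadim \cite{AY} study both requirements for convolution operators $\mathtt{B}_n$ activated by a deformed half hyperbolic tangent function. They prove \eqref{gsp}, and they seek better rates for differentiable targets. But \eqref{gsp} holds for $\mathtt{B}_n$ because $\mathtt{B}_nf$ is an average of translates of $f$. This mechanism needs the exact values of $f$ everywhere, and it limits the order to $n^{-2}$. We ask what accuracy is compatible with \eqref{gsp} when $f$ is known only approximately, for instance through samples or through a trained network.

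Earlier results relax \eqref{gsp} or replace it by a constraint known in advance. Stechkin \cite{St} showed that trigonometric approximants of Jackson order satisfy it up to a constant factor. Bernstein polynomials satisfy it with the least concave majorant of $\omega(f,\cdot)$ on the right, hence with the factor $2$ \cite{ACG}; for Boolean sums see \cite{GC}. Hong and Kratsios \cite{HK} construct ReLU networks, with a first order error estimate, that inherit a given concave modulus. For approximation within a prescribed class see \cite{DPSW}. In \eqref{gsp}, by contrast, the constraint is unknown and need not be concave, and one output has to satisfy it for all targets consistent with the data. Apart from positive convolution, the only device known to us for obtaining \eqref{gsp} is a rescaling (Remark \ref{r1}), which gives the order $n^{1-r}$ on $C^r$ in place of $n^{-r}$.

We show that the true cost is one logarithm. If $f$ is bounded on a convex set and is given with a known uniform error $\varepsilon$, an explicit operator achieves \eqref{gsp} with error at most $\varepsilon(\log_2(2+\osc f/\varepsilon)+5/2)$, where $\osc f=\sup f-\inf f$. No smoothness is assumed, and the bound does not depend on the dimension. The leading constant is the best possible. As a consequence we determine the optimal order of recovery under \eqref{gsp} from exact or noisy grid samples, on the unit ball of $C^r(\mathbb{R}^d)$. These results measure the information used. In one variable the output can be converted into a shallow half hyperbolic tangent network, but we do not estimate its width.

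Two known ideas enter the main proof: the extension formula of McShane \cite{Mc}, and the pigeonhole exchange by which Eisenbrand and Shmonin \cite{ES} bound the support of solutions of integer programs. We use an approximate form of that exchange for real numbers. The worst case formulation is the usual one in optimal recovery \cite{MR}.

Section 2 collects notation and elementary facts. Section 3 introduces the operator and proves the logarithmic law. Section 4 treats the sampling versions.

\section{Preliminaries}

Fix $q,\beta>0$. As in \cite{AY}, put
\begin{gather*}
\nu_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\qquad
G_{q,\beta}(x)=\frac{\nu_q(x+1)-\nu_q(x-1)}{4},\qquad
\Psi=\frac{G_{q,\beta}+G_{1/q,\beta}}{2},\\
\mathtt{B}_n(f)(x)=\int_{-\infty}^{\infty}f\Big(\frac vn\Big)\Psi(nx-v)\,dv .
\end{gather*}
The density $\Psi$ and its derivatives decay exponentially. Since $\Psi$ is the convolution of $(\nu_q'+\nu_{1/q}')/4$ with the uniform density on $[-1,1]$, its Fourier transform $\widehat\Psi(\xi)=\int\Psi(x)e^{-i\xi x}dx$ satisfies
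\begin{equation}\label{zeros}
\widehat\Psi(0)=1,\qquad \widehat\Psi(2\pi j)=0\quad(j\in\mathbb{Z}\setminus\{0\}).
\end{equation}

Throughout, $X$ is a nonempty convex subset of a normed space with norm $|\cdot|$. On $\mathbb{R}^d$ we use the Euclidean norm. For a bounded $f:X\to\mathbb{R}$ let
\[
\omega(f,\theta)=\sup\{|f(x)-f(y)|:\ x,y\in X,\ |x-y|\le\theta\},\qquad\theta\ge0 .
\]
This function is nondecreasing and at most $\osc f$. It is subadditive because $X$ is convex. We write $T\preceq f$ when \eqref{gsp} holds, and $\log_2^+M=\log_2\max(M,1)$.

For $f\in C_{UB}(\mathbb{R})$, the space of bounded uniformly continuous functions, we have $\mathtt{B}_nf\to f$ uniformly and $\mathtt{B}_nf\preceq f$ \cite[Theorems 2 and 5]{AY}.

\begin{remark}\label{r1}
Let $X=\mathbb{R}$ or $[0,1]$, let $f$ be bounded and nonconstant, and let $g\preceq f$. Subadditivity gives $\omega(f,\theta)\ge\frac12\omega(f,1)\min(\theta,1)$. If $\|u-g\|_\infty\le\eta$ and $\|(u-g)'\|_\infty\le\eta$, then $\omega(u,\theta)\le\omega(f,\theta)+2\eta\min(\theta,1)$. Therefore
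\begin{equation}\label{shrink}
\big(1+4\eta/\omega(f,1)\big)^{-1}u\preceq f .
\end{equation}
The error of this rescaling is governed by the error in the derivative.
\end{remark}

Our lower estimates use binary digits. For $p\in\mathbb{Z}$ let $b_i(p)\in\{0,1\}$ be the remainder of $\lfloor p/2^i\rfloor$ modulo $2$. For a given $k\in\mathbb{N}$ let $s(p)=\sum_{i=0}^{k-1}b_i(p)$. Adding $2^i$ changes the $i$th digit. If that digit was $0$, nothing else changes. If it was $1$, the carry creates at most one new digit $1$. Hence
\begin{equation}\label{digits}
b_i(p+2^i)=1-b_i(p),\qquad s(p+2^i)-s(p)\le1-b_i(p)\qquad(0\le i<k).
\end{equation}

\section{Main Results}

The data will supply a bounded function $w:[0,\infty)\to[0,\infty)$ that lies below the unknown modulus. In general $w$ vanishes near $0$, so its largest subadditive minorant is zero. For this reason we first raise it, and only then make it subadditive. Put
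\begin{equation}\label{star}
c_w(t)=\sup_{m\in\mathbb{N}}\frac{w(mt)}{m},\qquad
w^*(\theta)=\inf\Big\{\sum_{i=1}^jc_w(t_i):\ j\in\mathbb{N},\ t_i>0,\ \sum_{i=1}^jt_i\ge\theta\Big\}
\end{equation}
for $t,\theta>0$, and $w^*(0)=0$. Then $w^*$ is nondecreasing and subadditive. The definition of $c_w$ also gives
\begin{equation}\label{mult}
c_w(mt)\le m\,c_w(t)\qquad(m\in\mathbb{N},\ t>0).
\end{equation}

For a nonempty $Y\subset X$ and a bounded $v:Y\to\mathbb{R}$, define the min-plus convolution operator
\begin{equation}\label{M}
\mathtt{M}(v,w)(x)=\frac12\inf_{y\in Y}\big[v(y)+w^*(|x-y|)\big]+\frac12\sup_{y\in Y}\big[v(y)-w^*(|x-y|)\big].
\end{equation}
We have $\big|w^*(|x-y|)-w^*(|x'-y|)\big|\le w^*(|x-x'|)$, and so
\begin{equation}\label{Mmod}
\omega(\mathtt{M}(v,w),\theta)\le w^*(\theta).
\end{equation}
Our main operator acts on a bounded $u:X\to\mathbb{R}$, for $\varepsilon>0$, by
\[
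\mathtt{R}_\varepsilon u:=\mathtt{M}(u,w),\qquad w(t)=\max\{\omega(u,t)-2\varepsilon,\,0\}.
\]

Each term of a sum in \eqref{star} may carry an error $2\varepsilon$, and the number of terms is unrestricted. The key fact is that few terms suffice. Let $w^{[k]}(\theta)$ be the infimum in \eqref{star} restricted to $j\le k$.

\begin{proposition}\label{p1}
For every $k\in\mathbb{N}$ and $\theta>0$,
\[
w^*(\theta)\ge(1-2^{1-k})\,w^{[k]}(\theta).
\]
\end{proposition}

\begin{proof}
Write $c=c_w$. For a finite list of positive numbers $t_i$, call $\sum t_i$ its length and $\sum c(t_i)$ its cost. Take a list with $j\ge2$ terms and cost $\Sigma$, and put $\eta=\Sigma/(2^{j-1}-1)$. We find a list with fewer terms, no smaller length, and cost at most
\[
\Sigma+\eta=\Sigma/(1-2^{1-j}).
\]

Set aside a term of least cost. The other $j-1$ indices have $2^{j-1}$ subsets, whose costs lie in $[0,\Sigma]$. Two distinct subsets therefore have costs that differ by at most $\eta$. Removing their common part, we get disjoint sets $I,J$ with this property, not both empty.

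Case 1: $I$ and $J$ are both nonempty. We may suppose that the length of $I$ does not exceed that of $J$. Delete the terms of $I$, and replace each term $t$ of $J$ by $2t$. The number of terms drops and the length does not. By \eqref{mult}, the cost grows by at most the cost of $J$ minus the cost of $I$, which is at most $\eta$.

Case 2: one of the sets is empty. The other then contains a term of cost at most $\eta$, and the term set aside also has cost at most $\eta$. Call these two terms $t$ and $t'$, in such a way that $c(t)/t\le c(t')/t'$. Replace both by the single term $(m+1)t$, where $m=\lceil t'/t\rceil$. The length does not decrease, and
\[
c((m+1)t)\le(m+1)c(t)\le\frac{t'}{t}c(t)+2c(t)\le c(t')+c(t)+\eta .
\]

Now start from any list of length at least $\theta$, and repeat this step until at most $k$ terms remain. Each $j>k$ occurs at most once as the number of terms. Since
\[
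\prod_{j>k}(1-2^{1-j})\ge1-\sum_{j>k}2^{1-j}=1-2^{1-k},
\]
the original cost is at least $(1-2^{1-k})w^{[k]}(\theta)$.
\end{proof}

\begin{proposition}\label{p2}
Let $f,g:X\to\mathbb{R}$ be bounded and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $w\le\omega(f,\cdot)$, then $w^*\le\omega(f,\cdot)$.
\item[(ii)] If $w\ge\omega(g,\cdot)-2\varepsilon$, then
\[
w^*\ge\omega(g,\cdot)-2\varepsilon\Big(\log_2^+\frac{\osc g}{\varepsilon}+\frac32\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) We have $w(mt)\le\omega(f,mt)\le m\,\omega(f,t)$. Hence $w^*(t)\le c_w(t)\le\omega(f,t)$.

(ii) For a list with at most $k$ terms and length at least $\theta$,
\[
\sum c_w(t_i)\ge\sum w(t_i)\ge\sum\omega(g,t_i)-2k\varepsilon\ge\omega(g,\theta)-2k\varepsilon .
\]
Proposition \ref{p1} gives
\[
w^*(\theta)\ge\omega(g,\theta)-2\big(k\varepsilon+2^{-k}\osc g\big).
\]
Put $L=\log_2^+(\osc g/\varepsilon)$ and take the integer $k=L+\sigma$ with $0<\sigma\le1$. Then
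\[
k\varepsilon+2^{-k}\osc g\le\varepsilon(L+\sigma+2^{-\sigma})\le\varepsilon(L+3/2).\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t1}
Let $X$ be a convex subset of a normed space, let $u:X\to\mathbb{R}$ be bounded, and let $\varepsilon>0$. For every $f:X\to\mathbb{R}$ with $\|f-u\|_\infty\le\varepsilon$ we have
\begin{itemize}
\item[(i)] $\omega(\mathtt{R}_\varepsilon u,\theta)\le\omega(f,\theta)$ for every $\theta>0$;
\item[(ii)] $\displaystyle\|\mathtt{R}_\varepsilon u-f\|_\infty\le\varepsilon\Big(\log_2\Big(2+\frac{\osc f}{\varepsilon}\Big)+\frac52\Big)$.
\end{itemize}
Furthermore, $\mathtt{R}_\varepsilon u$ is a best uniform approximation of $u$ among all functions $T$ that satisfy $T\preceq f$ for every such $f$.
\end{theorem}

\begin{proof}
Let $w=\max\{\omega(u,\cdot)-2\varepsilon,0\}$. Since $\omega(u,\cdot)\le\omega(f,\cdot)+2\varepsilon$, we have $w\le\omega(f,\cdot)$. Thus (i) follows from \eqref{Mmod} and Proposition \ref{p2}(i).

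Put $\Delta=\sup_{\theta\ge0}[\omega(u,\theta)-w^*(\theta)]$. With $v=u$ and $Y=X$, the infimum in \eqref{M} lies in $[u(x)-\Delta,u(x)]$ and the supremum lies in $[u(x),u(x)+\Delta]$. By Proposition \ref{p2}(ii) with $g=u$,
\begin{equation}\label{half}
\|\mathtt{R}_\varepsilon u-u\|_\infty\le\frac\Delta2\le\varepsilon\Big(\log_2^+\frac{\osc u}{\varepsilon}+\frac32\Big).
\end{equation}
As $\osc u\le\osc f+2\varepsilon$, this proves (ii).

For the last assertion, fix $t>0$ and put
\[
\Omega(\theta)=c_w(t)\lceil\theta/t\rceil,\qquad f_t(x)=\varepsilon+\inf_{y\in X}\big[u(y)+\Omega(|x-y|)\big].
\]
The function $\Omega$ is nondecreasing and subadditive, so $\omega(f_t,t)\le\Omega(t)=c_w(t)$. For $\theta>0$ and $m=\lceil\theta/t\rceil$,
\[
\omega(u,\theta)\le w(mt)+2\varepsilon\le\Omega(\theta)+2\varepsilon .
\]
Together with $\Omega(0)=0$, this gives $\|f_t-u\|_\infty\le\varepsilon$. Every competitor $T$ therefore has $\omega(T,t)\le c_w(t)$ for all $t>0$, and so $\omega(T,\cdot)\le w^*$ by subadditivity. From $\omega(u,\cdot)\le\omega(T,\cdot)+2\|T-u\|_\infty$ we obtain $\|T-u\|_\infty\ge\Delta/2$. Comparison with \eqref{half} finishes the proof.
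\end{proof}

\begin{remark}
The origin of $u$ plays no role. Any uniform error estimate for a bounded target, by networks of any depth, polynomials or splines, yields an estimate under \eqref{gsp} at the cost of one logarithmic factor. The layer $\mathtt{R}_\varepsilon$ adds only the parameter $\varepsilon$. Likewise, if a class of functions with values in $[0,1]$ has an $\varepsilon$-net of $N$ elements, then the $N$ images of these elements contain, for each $f$ in the class, a function $T\preceq f$ that satisfies the bound in (ii).
\end{remark}

Next we show that the logarithm is necessary, with the same constant. Let $\mathcal{F}$ be any class of functions $[0,1]\to[0,1]$ that contains all nondecreasing $1$-Lipschitz ones. Call an arbitrary map $u\mapsto\mathtt{T}u$ admissible if $\mathtt{T}u\preceq f$ whenever $f\in\mathcal{F}$ and $\|f-u\|_\infty\le\varepsilon$. Let $\mathcal{E}(\varepsilon)$ be the infimum, over admissible maps, of the supremum of $\|\mathtt{T}u-f\|_\infty$ over all such pairs $(f,u)$.

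\begin{theorem}\label{t2}
For $0<\varepsilon\le2^{-8}$ and $L=\log_2(1/\varepsilon)$,
\[
\varepsilon\,(L-\log_2L-4)\le\mathcal{E}(\varepsilon)\le\varepsilon\,(L+3).
\]
In particular, $\mathcal{E}(\varepsilon)\sim\varepsilon\log_2(1/\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{t1}. For the lower bound let $k=\lfloor L-\log_2L-2\rfloor$ and $P=2^k-1$. Then $3\le k\le L-5$ and $2^k\varepsilon\le1/(4L)$, so $(4k+6)2^k\varepsilon\le1$.

Let $u,f_0,\dots,f_{k-1}$ be the piecewise linear functions with knots $p/P$, $0\le p\le P$, and values
\[
u(p/P)=4\varepsilon\big(kp+s(p)\big),\qquad f_i(p/P)=u(p/P)+\varepsilon\big(1-2b_i(p)\big).
\]
Clearly $\|f_i-u\|_\infty\le\varepsilon$. For $0\le p<P$ we have $1-k\le s(p+1)-s(p)\le1$, so the increment of $f_i$ between consecutive knots lies in $[2\varepsilon,(4k+6)\varepsilon]$. Also $f_i(0)=\varepsilon$ and $f_i(1)=(4k2^k-1)\varepsilon\le1$. Hence $f_i$ is increasing and $1$-Lipschitz, and $f_i\in\mathcal{F}$.

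Put $t_i=2^i/P$. The function $x\mapsto f_i(x+t_i)-f_i(x)$ attains its maximum at a knot $p/P$. By \eqref{digits}, its value there is at most
\[
\varepsilon\big[4k2^i+4(1-b_i(p))-2(1-2b_i(p))\big]=\varepsilon(4k2^i+2).
\]
Since $f_i$ is increasing, this is a bound for $\omega(f_i,t_i)$.

If $\mathtt{T}$ is admissible, the single function $T=\mathtt{T}u$ satisfies $T\preceq f_i$ for every $i$. As $\sum t_i=1$,
\[
T(1)-T(0)\le\sum_{i=0}^{k-1}\omega(f_i,t_i)\le\varepsilon(4kP+2k).
\]
On the other hand, $f_0(1)-f_0(0)=\varepsilon(4kP+4k-2)$. Therefore
\[
\|T-f_0\|_\infty\ge(k-1)\varepsilon\ge\varepsilon(L-\log_2L-4).\qedhere
\]
\end{proof}

If the target is uniformly continuous, then so is $\mathtt{R}_\varepsilon u$, by Theorem \ref{t1}(i). In one variable it can then be replaced by a shallow network, with no knowledge of $f$ and with arbitrarily small further error.

\begin{proposition}\label{p3}
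Let $g\in C_{UB}(\mathbb{R})$ and $\eta>0$. There are $k,J\in\mathbb{N}$, a constant $a$ and a bounded sequence $(a_j)$ such that
\[
N(x)=a+\sum_{j\in\mathbb{Z}}a_j\Psi(kx-j/J)
\]
satisfies $N\preceq g$ and $\|N-g\|_\infty\le\eta$. For $g\in C[0,1]$ the same holds on $[0,1]$ with a finite sum.
\end{proposition}

\begin{proof}
We may assume that $g$ is nonconstant. Choose $k$ with $\|\mathtt{B}_kg-g\|_\infty\le\eta/2$, and recall that $\mathtt{B}_kg\preceq g$. Since $g\in C_{UB}(\mathbb{R})$ and $\Psi$ decays exponentially with its derivatives, the Riemann sums
\[
\frac1J\sum_{j\in\mathbb{Z}}g\Big(\frac{j}{kJ}\Big)\Psi(kx-j/J)
\]
converge to $\mathtt{B}_kg$ uniformly, together with their first derivatives, as $J\to\infty$. For large $J$, the rescaling \eqref{shrink} gives $N$.

On $[0,1]$, first extend $g$ to $\mathbb{R}$ by its endpoint values, which does not change its modulus. The series converges in $C^1[0,1]$, so it can be truncated before rescaling.
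\end{proof}

\section{Sampling Versions of $\mathtt{R}_\varepsilon$}

We now assume that only the values of $f$ on a grid are available. Our first operator needs no a priori information. Let $X=\mathbb{R}$ or $[0,1]$ and $Y_n=X\cap n^{-1}\mathbb{Z}$, and put
\[
\mathtt{S}_nf:=\mathtt{M}(f|_{Y_n},w_n),\qquad
w_n(t)=\sup\{|f(x)-f(y)|:\ x,y\in Y_n,\ |x-y|\le t\}.
\]
This operator reproduces constants.

\begin{theorem}\label{t3}
For every bounded nonconstant $f$ on $X$ we have $\mathtt{S}_nf\preceq f$ and
\[
\|\mathtt{S}_nf-f\|_\infty\le\omega\Big(f,\frac1n\Big)\Big(\log_2^+\frac{\osc f}{\omega(f,1/n)}+\frac52\Big).
\]
On $[0,1]$ the right side is at most $\omega(f,1/n)(\log_2n+5/2)$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\omega(f,1/n)$. Clearly $w_n\le\omega(f,\cdot)$, so $\mathtt{S}_nf\preceq f$ by \eqref{Mmod} and Proposition \ref{p2}(i).

If an interval $[x,y]\subset X$ contains no node, then $|f(x)-f(y)|\le\varepsilon$. Otherwise, moving both ends inward to the nearest nodes changes each value by at most $\varepsilon$. Hence $w_n\ge\omega(f,\cdot)-2\varepsilon$. Proposition \ref{p2}(ii) gives
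\[
w_n^*\ge\omega(f,\cdot)-2\Lambda,\qquad\Lambda=\varepsilon\big(\log_2^+(\osc f/\varepsilon)+3/2\big).
\]
The infimum in \eqref{M} is therefore at least $f(x)-2\Lambda$. Taking the node nearest to $x$ shows that it is at most $f(x)+2\varepsilon$. In the same way, the supremum lies in $[f(x)-2\varepsilon,f(x)+2\Lambda]$. Their mean is within $\Lambda+\varepsilon$ of $f(x)$. On $[0,1]$ we have $\osc f\le n\varepsilon$.
\end{proof}

For higher orders, let $r,d\in\mathbb{N}$. Let $W^r$ consist of the functions in $C^r(\mathbb{R}^d)$ whose partial derivatives of orders $0,\dots,r$ are all bounded by $1$. The data are numbers $y=(y_j)$ with
\begin{equation}\label{data}
|y_j-f(j/n)|\le\delta,\qquad j\in\mathbb{Z}^d,
\end{equation}
where $\delta\ge0$ is known. Call an arbitrary map $y\mapsto\mathtt{T}y$ admissible if $\mathtt{T}y\preceq f$ whenever $f\in W^r$ satisfies \eqref{data}. Let $\mathcal{E}_r(n,\delta)$ be the infimum, over admissible maps, of the supremum of $\|\mathtt{T}y-f\|_\infty$ over all such pairs $(f,y)$.

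We use the iterated kernels $\Psi^{*l}$, which are the kernels of $\mathtt{B}_1^l$. Define
\[
\sum_{l\ge1}\alpha_lz^l=\big(1-(1-z)^r\big)^r,\qquad K=\sum_{l\ge1}\alpha_l\Psi^{*l},\qquad
\mathtt{A}_{n,r}y(x)=\sum_{j\in\mathbb{Z}^d}y_j\prod_{i=1}^dK(nx_i-j_i).
\]

\begin{theorem}\label{t4}
There are positive constants $c,C,\rho_0$, depending only on $r$ and $d$, such that
\[
c\,\rho\log\frac1\rho\le\mathcal{E}_r(n,\delta)\le C\rho\log\frac1\rho
\qquad\text{whenever }\rho:=n^{-r}+\delta\le\rho_0 .
\]
In particular, $\mathcal{E}_r(n,0)\asymp n^{-r}\log n$. This order is attained by the admissible map $\mathtt{R}_{C_0\rho}\,\mathtt{A}_{n,r}$, for a suitable $C_0=C_0(r,d,q,\beta)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We have $\widehat K=(1-(1-\widehat\Psi)^r)^r$. By \eqref{zeros}, $\widehat K-1$ vanishes to order at least $r$ at $0$, and $\widehat K$ vanishes to order at least $r$ at $2\pi j$ for $j\ne0$. These are the Strang--Fix conditions \cite{SF}. Poisson summation gives
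\[
\sum_{j\in\mathbb{Z}}K(x-j)=1,\qquad\sum_{j\in\mathbb{Z}}(x-j)^lK(x-j)=0\quad(1\le l<r).
\]
Expand $f(j/n)$ about $x$ by Taylor's formula. The terms of orders $1,\dots,r-1$ cancel, and the exponential decay of $K$ yields
\[
\|\mathtt{A}_{n,r}y-f\|_\infty\le C_0(n^{-r}+\delta).
\]
Now apply Theorem \ref{t1} with $\varepsilon=C_0\rho$ and $\osc f\le2$. Taking $q=\beta=1$ gives a constant $C$ that depends only on $r$ and $d$.

\emph{Lower bound.} We use functions of $x_1$ alone and restrict the output to the $x_1$-axis, so it suffices to treat $d=1$. Put
\[
\lambda=\min(n,\delta^{-1/r}),\qquad k=\lfloor\tfrac12\log_2\lambda\rfloor,\qquad\ell=k^2,
\]
with $\lambda=n$ if $\delta=0$. Then $\rho/2\le\lambda^{-r}\le\rho$, so $\lambda$ is large when $\rho_0$ is small. Implied constants below depend only on $r$.

Fix a smooth $\chi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{p\in\mathbb{Z}}\chi(z-p)=1$. Thus $\chi=1$ on $[-1/4,1/4]$. Extend the digits to real arguments by
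\[
b_i(z)=\sum_{p\in\mathbb{Z}}b_i(p)\chi(z-p),\qquad s(z)=\sum_{i=0}^{k-1}b_i(z).
\]
Both relations in \eqref{digits} remain true for real $z$. For $0\le i<k$ define
\[
g(x)=2s(x/\ell),\qquad g_i(x)=g(x)+\big(1-2b_i(x/\ell)\big)\sin^2\pi x,\qquad\tau_i=\ell2^i+\tfrac12 .
\]
The functions $g,g_i$ are $O(k)$, and their derivatives of orders $1,\dots,r$ are $O(1)$.

A shift by $\tau_i$ turns $\sin^2\pi x$ into $\cos^2\pi x$. It moves $x/\ell$ by $2^i+1/(2\ell)$, and discarding $1/(2\ell)$ changes $s$ and $b_i$ by $O(k/\ell)=O(1/k)$. Writing $b=b_i(x/\ell)$, we get from \eqref{digits}
\begin{equation}\label{inc}
\begin{split}
g_i(x+\tau_i)-g_i(x)&\le2(1-b)+(2b-1)\cos^2\pi x-(1-2b)\sin^2\pi x+O(1/k)\\
&=1+O(1/k).
\end{split}
\end{equation}

Fix a smooth function $F$ and a constant $\mu>0$ such that $2F\in W^r$, $0\le F'\le\mu$, and $F'=\mu$ on $[-2,2]$. Fix also a smooth $\phi$, supported in $[-2,2]$, with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$. With $\varepsilon=a\lambda^{-r}$ and $0<a\le1$, put
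\[
u(x)=F(x)+\varepsilon\phi(x)g(\lambda x),\qquad f_i(x)=F(x)+\varepsilon\phi(x)g_i(\lambda x).
\]
The derivatives of orders $0,\dots,r$ of $f_i-F$ are $O(a)$. For a sufficiently small $a=a(r)$, each $f_i$ is therefore nondecreasing and belongs to $W^r$.

We have $\|f_i-u\|_\infty\le\varepsilon$, and $f_i=u$ on $\lambda^{-1}\mathbb{Z}$. If $\lambda=n$, then $f_i$ and $u$ have the same samples. Otherwise $\varepsilon\le\lambda^{-r}=\delta$. In both cases the data $y_j=u(j/n)$ satisfy \eqref{data} for every $f_i$.

Let $t_i=\tau_i/\lambda$ and $t=\sum_it_i$, so that $t\le2k^2\lambda^{-1/2}\le1$ for large $\lambda$. By monotonicity and \eqref{inc},
\[
\omega(f_i,t_i)=\sup_x\,[f_i(x+t_i)-f_i(x)]\le\mu t_i+\varepsilon\big(1+O(1/k)+O(kt_i)\big)\le\mu t_i+\tfrac32\varepsilon
\]
for large $\lambda$. Here the term $O(kt_i)$ accounts for the variation of $\phi$. For an admissible map, $T=\mathtt{T}y$ thus satisfies
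\[
T(t)-T(0)\le\mu t+\tfrac32k\varepsilon .
\]
But $\lambda t/\ell=2^k-1+1/(2k)$, and $s=k$ at this point, while $s(0)=0$. Hence
\[
u(t)-u(0)=\mu t+2k\varepsilon .
\]
It follows that $\|T-u\|_\infty\ge k\varepsilon/4$, and so
\[
\|T-f_0\|_\infty\ge(k/4-1)\varepsilon\ge c\,\rho\log(1/\rho).\qedhere
\]
\end{proof}

\begin{remark}
The case $r=d=1$, $\delta=0$ shows that $\mathtt{S}_n$ has the optimal order $n^{-1}\log n$ on $W^1$. Consequently no sequence of operators based on the samples $f(j/n)$, linear or not, satisfies both \eqref{gsp} and a Jackson inequality $\|\mathtt{T}_nf-f\|_\infty\le C\omega(f,1/n)$ on $C_{UB}(\mathbb{R})$.
\end{remark}

The operator in Theorem \ref{t4} uses a known bound on the derivatives of $f$. Our last result shows that some such information is necessary. Without it, saturation occurs already for the activation function itself.

\begin{theorem}\label{t5}
Suppose that $\mathtt{T}_nf$ depends only on $(f(j/n))_{j\in\mathbb{Z}}$, and that $\mathtt{T}_nf\preceq f$ for every bounded Lipschitz function $f$ on $\mathbb{R}$. Then
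\[
\|\mathtt{T}_n\nu_1-\nu_1\|_\infty\ge c/n\qquad(n\ge n_0),
\]
where $c>0$ and $n_0$ depend only on $\beta$.
\end{theorem}

\begin{proof}
Write $\nu(x)=\nu_1(x)=\tanh(\beta x/2)$. Let $a=\min\{1/2,\,\nu'(1)/(2\pi)\}$, $t=1+1/(2n)$, and
\[
g(x)=\nu(x)\Big(1-\frac an\sin^2\pi nx\Big).
\]
The function $g$ is bounded and Lipschitz, and it has the same samples as $\nu$. On $[-1,1]$ we have $g'\ge\nu'(1)/2-a\pi\ge0$.

Let $n\ge2$ and $x\le x'\le x+t$. If $x\in[-3/4,-1/4]$, then $x+t\in[1/4,1]$, and
\begin{align*}
|g(x')-g(x)|&\le g(x+t)-g(x)\\
&=\nu(x+t)-\nu(x)-\frac an\big[\nu(x+t)\cos^2\pi nx-\nu(x)\sin^2\pi nx\big]\\
&\le2\nu(t/2)-\frac an\,\nu(1/4).
\end{align*}
The function $\nu(x+1)-\nu(x)$ is symmetric about $-1/2$ and decreases away from that point. For all other $x$ we therefore have
\[
|g(x')-g(x)|\le\nu(3/4)+\nu(1/4)+O(1/n).
\]
By strict concavity of $\nu$ on $(0,\infty)$, $\nu(3/4)+\nu(1/4)<2\nu(1/2)$. Hence, for large $n$,
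\[
\omega(g,t)\le2\nu(t/2)-\frac an\,\nu(1/4).
\]
The function $\mathtt{T}_n\nu=\mathtt{T}_ng$ satisfies the same bound. Comparing it with $\nu$ at the points $\pm t/2$ proves the assertion with $c=a\nu(1/4)/2$.
\end{proof}

\begin{remark}
The lower bounds of this section concern equidistant nodes. We do not determine the optimal order for other or adaptively chosen nodes, nor the least width of the networks in Proposition \ref{p3}.
\end{remark}

\end{document}
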